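# Measuring the Unexpectedness of One Temporal Logic Pattern Is Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Tuzhilin rank temporal patterns by the ratio of their actual to their expected number of occurrences. Their patterns come from a fragment of linear temporal logic that has no Boolean connectives and in which every operator has a single event as one of its arguments. We ask whether this ratio can be computed for one given pattern under the standard semantics of the logic. Fix $\sigma\ge3$ independent, equally likely events. We show that it is PSPACE-complete to decide whether a pattern built from *until* and *next* has positive expectation for some string length. For a pattern that occurs in a string of length $N$ the ratio lies between $1/N$ and $\sigma^N$, and for every $\varepsilon>0$ it is NP-hard to distinguish ratios at most $\sigma^{N^\varepsilon}$ from ratios at least $\sigma^{N-N^\varepsilon}$. We also construct patterns of length $O(\log N)$ that are as unexpected as the entire string, up to a polynomial factor. Both the logarithmic length and the three events are optimal for this example. Finally, we show that forbidding a compound left argument of *until* gives a fully polynomial randomized approximation scheme for the ratio.

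## 1 Introduction

A pattern in a sequence of events is unexpected if it occurs much more often than a probabilistic model of the events predicts. Berger and Tuzhilin [4] search for such patterns by adding one event at a time to either side of a formula of temporal logic. They prove that the search is NP-complete for chains of the bounded *before* operator. They also prove that longer patterns can always be made at least as unexpected as shorter ones, and for that reason they limit the length of a pattern. Both of their algorithms rely on the expected count of each pattern they meet, and they propose to extend the method to richer formulas.

In this paper we show that, under the standard semantics, the method meets a barrier inside its own fragment. With three independent events, the interestingness of a single pattern is NP-hard to approximate over almost its entire range. Moreover, a logarithmic length limit does almost nothing to bound it. We then identify the formation rule that is responsible and give an approximation algorithm for all patterns that avoid it.

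## 2 Characterization of Evaluation Tasks for Temporal Patterns

Earlier work on whether a temporal formula can hold, and with what probability, varies along two dimensions. The formula may or may not contain Boolean connectives. The sequences may be generated by a transition system that is part of the input, or they may be unconstrained. Table 1 shows the resulting classes.

| | Given system | Unconstrained sequences |
|---|---|---|
| Connectives | I | II |
| No connectives | III | IV |

Table 1. Types of evaluation tasks.

**Class I.** Sistla and Clarke [10] proved that model checking is PSPACE-complete. Courcoubetis and Yannakakis [5] proved the same for deciding whether a formula has positive probability in a Markov chain.

**Class II.** Satisfiability is also PSPACE-complete [10], even with few propositions or small nesting depth [6, 9]. These reductions use Boolean connectives to list the constraints on a computation.

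**Class III.** Bauland et al. [2] proved that model checking is NP-hard with *until* alone. This is the closest earlier result, and we share its idea of using a left-nested *until* in place of a conjunction. In their reduction a transition system built from the instance determines which sequences are possible.

**Class IV.** If several propositions may hold at once, every formula of this class is satisfiable, since all of them can be made true everywhere (see [3]). In the model of [4], however, exactly one event occurs at each position. We know of no earlier lower bound for evaluating a single pattern in this model.

Our lower bounds belong to Class IV. There is no system to exclude malformed sequences and no connective with which to describe well-formed ones. The pattern must enforce the format and check the computation by one chain of operators. To carry that chain through a list of tests we use padding, a device familiar from inclusion problems for chain regular expressions [8].

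## 3 Measuring Unexpectedness in Sequences: The Problem Formulation

Intuitively, $p\,\mathbf U\,q$ asks for $p$ to hold at every position of a stretch of unbounded length. When $p$ is itself a temporal pattern, these conditions overlap, and together they can determine the whole stretch.

More formally, fix an alphabet of $\sigma\ge2$ events. As in [4], every event is a *pattern*, and if $p$ is a pattern and $q$ is an event, then

$$p\,\mathbf U\,q,\quad p\,\mathbf N\,q,\quad p\,\mathbf B_K\,q,\quad q\,\mathbf U\,p,\quad q\,\mathbf N\,p,\quad q\,\mathbf B_K\,p$$

are patterns. The *length* of a pattern is the number of events written in it. A *UN-pattern* is one that does not use $\mathbf B_K$.

Let $S=s_1\cdots s_N$ be a string. No pattern holds beyond position $N$. At a position $i\le N$:

- the event $q$ holds if $s_i=q$;
- $f\,\mathbf N\,g$ holds if $f$ holds at $i$ and $g$ holds at $i+1$;
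- $f\,\mathbf B_K\,g$ holds if $f$ holds at $i$ and $g$ holds at one of $i+1,\dots,i+K$;
- $f\,\mathbf U\,g$ holds if $g$ holds at some $j\ge i$ and $f$ holds at all of $i,\dots,j-1$.

This is the standard semantics with strong until, and all our results refer to it. The closed formulas in [4] count matches of two-event patterns, and the one for *until* omits the case $j=i$. No separate semantics for nested patterns is given there, so we use that of the logic itself. We make no claim about other readings, such as treating nesting as concatenation.

A *witness* of $P$ is a string in which $P$ holds at position 1. Every extension of a witness is a witness.

**Definition 1** *Let $\mathsf A[P]$ be the number of positions of $S$ at which $P$ holds. Let $\mathsf E[P]$ be the expectation of this number for a string of $N$ independent, equally likely events. If $P$ occurs in $S$, its* interestingness measure *is $\mathrm{IM}(P)=\mathsf A[P]/\mathsf E[P]$.*

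Since $\mathsf A[P]\,\sigma^{-N}\le \mathsf E[P]\le N$, a pattern that occurs in $S$ satisfies

$$1/N\le \mathrm{IM}(P)\le\sigma^N. \tag{1}$$

The pattern that spells out all of $S$ with $\mathbf N$ attains the upper bound.

**Example:** Let $u$ be a word over $\{0,1\}$. The string $uz$ is a witness of $((1\,\mathbf N\,0)\,\mathbf U\,0)\,\mathbf U\,z$ exactly when every 1 in $u$ is followed by a 0. Thus a pattern of length four constrains arbitrarily many positions. □

The simplest question about an expected count is whether it vanishes.

**Problem (POSSIBILITY):** Given a UN-pattern $P$, is $\mathsf E[P]>0$ for some $N$? Equivalently, does $P$ have a witness?

**Theorem 1** *For every fixed $\sigma\ge3$, POSSIBILITY is PSPACE-complete.*

**Proof:** See Appendix.

In data mining the string is given explicitly, and we evaluate only patterns that have been seen in it. The next theorem shows that even then essentially nothing beyond (1) can be guaranteed in polynomial time, unless P = NP.

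**Theorem 2** *Fix $\sigma\ge3$ and $0<\varepsilon<1/2$. Given a string $S$ of length $N$ and a UN-pattern $P$ of length at most $N^\varepsilon$ that occurs in $S$, it is NP-hard to distinguish*

$$\mathrm{IM}(P)\le\sigma^{N^\varepsilon}\qquad\text{from}\qquad \mathrm{IM}(P)\ge\sigma^{N-N^\varepsilon}.$$

**Proof:** See Appendix.

In our reduction the large values come from unsatisfiable formulas. Hence checking that a given pattern exceeds a given threshold is coNP-hard. For the *before* chains of [4], this check is the easy half of the NP-completeness proof.

The length limit in [4] is meant to keep the entire string from being reported as the most interesting pattern. For patterns that use only $\mathbf N$, a limit of $m$ does bound the measure by $\sigma^{O(m)}$. With *until*, a very short pattern can stand in for the entire string.

**Theorem 3** *For every fixed $\sigma\ge3$ there are strings $S$ of arbitrarily large length $N$ and UN-patterns $P$ of length $O(\log N)$ such that $\mathrm{IM}(P)\ge\sigma^N/N^{O(1)}$.*

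**Proof:** See Appendix.

The following theorem shows that neither the length nor the number of events can be reduced.

**Theorem 4** *If a UN-pattern $P$ of length $m$ has a witness, then it has one of length at most $\ell$, where $\ell=\sigma2^m$ in general and $\ell=m^2$ for $\sigma=2$. In every string in which $P$ occurs, $\mathrm{IM}(P)\le\sigma^{2\ell}$.*

**Proof:** Let $P_1,\dots,P_m=P$ be the nested subpatterns of $P$. The *state* at position $i$ consists of $s_i$ and the truth values of $P_1,\dots,P_m$ at $i$. It is determined by $s_i$ and the state at $i+1$, because $f\,\mathbf U\,g$ holds at $i$ exactly when $g$ holds at $i$, or $f$ holds at $i$ and $f\,\mathbf U\,g$ holds at $i+1$. If positions $i<j$ have the same state, then deleting $s_i\cdots s_{j-1}$ preserves the state at position 1. So a shortest witness repeats no state and has length at most $\sigma2^m$.

Let $\sigma=2$, and call a maximal factor of equal events a *streak*. An operator evaluated in one streak needs its arguments only in that streak and the next. By induction, a witness remains a witness when it is cut after its first $m$ streaks.

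Next we bound the length of a streak by a stuttering argument (compare [7]). We claim that $P_k$ has the same value at all positions of a streak that are followed by at least $k-1$ further positions of that streak. This is clear for $k=1$. Each $\mathbf N$ looks ahead by one position. If each of $f$ and $g$ has the same value at $i$ and at $i+1$, then so does $f\,\mathbf U\,g$. The claim follows by induction. A streak longer than $m$ therefore repeats a state, so a shortest witness has length at most $m^2$.

For $N\le2\ell$, the bound on $\mathrm{IM}(P)$ follows from (1). For $N>2\ell$, the short witness fits at $N/2$ or more positions. Then $\mathsf E[P]\ge(N/2)\sigma^{-\ell}$ and $\mathrm{IM}(P)\le2\sigma^\ell\le\sigma^{2\ell}$. □

In particular, the patterns of Theorem 3 must have length at least $\log_2N-O(1)$, and no such patterns exist over two events. With two events POSSIBILITY is in NP, so Theorem 1 also needs three events unless NP = PSPACE.

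## 4 Algorithm

The actual count of a pattern is obtained in polynomial time by one backward scan of $S$. We therefore concentrate on the expected count.

### 4.1 Naive Algorithm

For a UN-pattern of length $m$, we can propagate the distribution of the state from position $N$ back to position 1. This gives $\mathsf E[P]$ exactly in time $2^{O(m)}N^{O(1)}$.

Alternatively, we can average the counts in random strings. This is efficient when $P$ uses only $\mathbf U$. Such a pattern holds wherever its rightmost event occurs, so $\mathsf E[P]\ge N/\sigma$, and $O(\sigma/\delta^2)$ samples give relative error $\delta$ with probability $3/4$. The hardness in Section 3 thus requires *next* as well as *until*.

### 4.2 Main Algorithm

We now allow all three operators and drop only the rule $p\,\mathbf U\,q$ for compound $p$.

**Theorem 5** *Fix $\sigma$. Suppose that $P$ has length $m$, occurs in $S$, and has an event as the left argument of every $\mathbf U$. Then a randomized algorithm computes $\mathrm{IM}(P)$ within a factor $1\pm\delta$, with probability at least $3/4$, in time polynomial in $N$, $m$ and $1/\delta$.*

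**Proof:** We may assume $K\le N$. We build a nondeterministic automaton that accepts exactly the witnesses of $P$. It maintains one *goal*, which is a subpattern to be verified at a certain position, and a set of *deadlines*. The first goal is $P$ at position 1.

On reading $s_i$, the automaton cancels all pending deadlines for the event $s_i$ and rejects if any other deadline expires. Then, while its goal is at position $i$, it applies the following rules.

1. For an event $q$, require $s_i=q$. The goal is finished.
2. For $p\,\mathbf N\,q$ or $p\,\mathbf B_K\,q$, record that $q$ must be read within the next one or $K$ positions, respectively. The goal becomes $p$ at $i$.
3. For $q\,\mathbf U\,p$, either make the goal $p$ at $i$, or require $s_i=q$ and make the goal $q\,\mathbf U\,p$ at $i+1$.
4. For $q\,\mathbf N\,p$ or $q\,\mathbf B_K\,p$, require $s_i=q$ and guess an allowed distance $h$. The goal becomes $p$ at $i+h$.

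Once the goal is finished and no deadline is pending, the automaton accepts every continuation. The rules follow the semantics clause by clause. Only the earliest deadline for each event has to be stored, because meeting it meets all the others. So there are $O(m(K+1)^{\sigma+1})$ states.

If $W_j$ is the number of accepted strings of length $j$, then

$$\mathsf E[P]=\sum_{j=1}^N\sigma^{-j}W_j .$$

Arenas, Croquevielle, Jayaram and Riveros [1] give a randomized algorithm that estimates the number of strings of length $j$ accepted by a nondeterministic automaton. It achieves relative error $\delta$ with probability at least $3/4$, in time polynomial in $j$, $1/\delta$ and the size of the automaton. We apply it to each $W_j$ with error $\delta/3$ and take medians of $O(\log 2N)$ trials. Dividing $\mathsf A[P]$ by the resulting estimate of $\mathsf E[P]$ proves the theorem. □

## 5 Conclusions and Future Work

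We studied the evaluation of a single pattern from the fragment of [4], with the standard semantics and a fixed number of independent, equally likely events. With three events the measure is NP-hard to approximate over nearly its whole range, and patterns of logarithmic length reach nearly the top of that range. The hardness also applies to every larger fragment with the same semantics. If *until* is restricted to have an event on its left, the measure can be approximated arbitrarily well in randomized polynomial time.

Our lower bounds concern a given pattern. We leave open the exact complexity of deciding whether *some* pattern of bounded length in the full fragment is unexpected.

## A Appendix: Proofs of Theorems 1–3

We first describe computations by a recurrence and then show that a pattern can enforce the recurrence.

A *register* consists of symbols $\Gamma=\{1,\dots,g\}$ and, for each $\alpha,\beta\in\Gamma$, a list $F(\alpha,\beta)$ of zero, one or two symbols. Entries of a list are numbered from 0. Given an initial content $y_1,\dots,y_n$ with $n\ge3$, a *run* repeatedly chooses $y_{j+1}$ from $F(y_{j-n+1},y_j)$. We write $c_{j+1}$ for the number of the chosen entry and put $c_1=\dots=c_n=0$. The run *halts*, with length $r\ge n$, when $F(y_{r-n+1},y_r)$ is empty.

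By a *machine* we mean a nondeterministic linear bounded automaton with at most two choices per step. We assume that its first step is deterministic and that every computation either accepts or runs forever. The first lemma is the usual row-by-row encoding of a computation.

**Lemma 1.** *For every machine there are a register and a polynomial-time map from inputs $x$ to initial contents of length $n=|x|+O(1)$ with the following property. Halting runs correspond one-to-one to accepting computations, and a computation of $T$ steps gives a run of length between $T$ and $O(nT)$.*

**Proof:** Write each configuration as a row of $n+1$ tape squares, the first of which is a fixed boundary symbol that the head never visits. The square under the head also records the state and the transition about to be taken. Concatenate the rows into $u_1u_2\cdots$, and let $u_i$ be the boundary symbol for $i\le0$.

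The square $u_{j+n+1}$ is determined by $u_{j-1},u_j,u_{j+1}$, except that there are two possibilities when it holds the head and two transitions apply. Put

$$y_j=(u_{j+1},\,u_{j+1-n},\,u_{j-n}).$$

The pair $y_j,y_{j+n-1}$ contains $u_{j-1},u_j,u_{j+1}$. It therefore determines the one or two possible values of $y_{j+n}=(u_{j+n+1},u_{j+1},u_j)$, and these form its list. We make the list empty when the first component of $y_{j+n-1}$ holds an accepting state. The symbols $y_1,\dots,y_n$ depend only on the first row. □

**Lemma 2.** *Fix a register. From an initial content of length $n$ one can compute in polynomial time a UN-pattern $P$ of length $O(n)$ over $\{0,1,z\}$ and a word $t$ of length $4n+6$. From a halting run $\rho$ of length $r$ one can compute in polynomial time a word $w(\rho)$ of length between $r$ and $O(r)$. Over every alphabet containing $0,1,z$:*

*(a) every witness of $P$ begins with $w(\rho)$ for some halting run $\rho$;*

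*(b) for every halting run $\rho$, the string $w(\rho)\,t$ is a witness of $P$.*

The proof takes up Sections A.1–A.4.

### A.1 Tokens

We write a pattern from the outside in, as a list of *instructions* followed by one event:

$$[a]\,p=p\,\mathbf U\,a,\qquad \langle a\rangle\,p=a\,\mathbf N\,p,\qquad \{a\}\,p=p\,\mathbf N\,a .$$

For a word $u=a_1\cdots a_h$, let $\langle u\rangle=\langle a_1\rangle\cdots\langle a_h\rangle$.

To evaluate the list, we keep a *token* on each position at which the rest of the pattern has to hold. Initially there is one token, on position 1.

- $[a]$ requires an $a$ at or after every token. It replaces a token at $i$ by tokens at all $j\ge i$ such that none of $s_i,\dots,s_j$ is $a$. In particular, a token on $a$ disappears.
- $\langle a\rangle$ requires every token to be on $a$ and moves each one a step to the right.
- $\{a\}$ requires an $a$ directly after every token and moves nothing.
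- The final event requires every token to be on that event.

By induction on the list, a string is a witness exactly when all requirements are met. For the first rule, note that $p\,\mathbf U\,a$ holds exactly when there is a next $a$ and $p$ holds at every position up to, but not including, that $a$.

For binary words define $\tau$ letter by letter, with

$$\tau(1)=[0]\langle1\rangle,\qquad \tau(0)=[1]\langle0\rangle .$$

Under $\tau(a)$, a token on the letter $a$ can advance past any positive number of consecutive $a$'s.

### A.2 The Construction

Put $d=g+2$. For $\gamma\in\Gamma$ and $c\in\{0,1\}$, let

$$\mathrm{code}(\gamma)=1^{\gamma+1}0^{g+2-\gamma},\qquad \mathrm{cell}(c,\gamma)=1^{1+c}\,0\,\mathrm{code}(\gamma).$$

All code words have the same length, and each has at least two 1's and at least two 0's.

A *rule* is a tuple $(\alpha,\beta,c,\gamma)$ in which $\gamma$ is entry $c$ of $F(\alpha,\beta)$. Number the rules $1,\dots,k$. For rule $i=(\alpha,\beta,c,\gamma)$, let

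$$L_i=\mathrm{code}(\alpha)\,(10)^{2n-3}\,\mathrm{code}(\beta),\qquad Q_i=L_i\,\mathrm{cell}(c,\gamma)\,(10)^{2n+1}.$$

Define also

$$\begin{aligned}
Y&=1\,0\,1^d, & I&=0\,\mathrm{cell}(0,y_1)\cdots\mathrm{cell}(0,y_n)\,1,\\
Z&=I\,0\,Q_1\cdots Q_k, & H&=0\,Y\,z\,Y\,z\,Y\,Z\,z\,01^d\,Z\,z\,01^d .
\end{aligned}$$

The word $Z$ is binary, begins and ends with 0, and does not contain $1^d$. The words of Lemma 2 are

$$w(\rho)=H\,0\,\mathrm{cell}(c_1,y_1)\cdots\mathrm{cell}(c_r,y_r)\,1,\qquad t=0\,(10)^{2n}\,z\,010\,z .$$

The pattern $P$ consists of the following parts, in this order.

| Part | Instructions |
|---|---|
| Stage 1 | $\{1\}\langle0\rangle\{0\}\ \ [z][0][z][1]\ \ \langle 0\,1^d z\,Y\rangle\ \ [0]$ |
| Stage 2 | $[z][1][z]\ \ \tau(1^d)\ \ \langle Z\,z\,01^d\,I\rangle$ |
| Pass $i$, for $i=1,\dots,k$ | $[z][1][z]\ \ \tau(L_i)\ \ \langle1\rangle\ \ D_i\ \ \langle0\,\mathrm{code}(\gamma)\,1\rangle$ |
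| End | $[0]$, followed by the event $1$ |

In pass $i$, the tuple $(\alpha,\beta,c,\gamma)$ is rule $i$. If $F(\alpha,\beta)$ has one entry, then $D_i$ is empty. If it has two entries, then $D_i=[1]$ for $c=0$ and $D_i=\tau(1)$ for $c=1$. Since $g$ and $k$ are constants, the length bounds of Lemma 2 hold.

The construction has to prevent a string from satisfying $P$ by making all tokens disappear. Each stage lets two tokens check the same word, one period apart. The second token thereby fixes letters that the first has not yet reached. After both stages a token stands in front of a guaranteed copy of $Q_1\cdots Q_k$, and this copy carries it through all the passes.

We call the maximal factors without $z$ *regions* and number them from the left. In $w(\rho)t$ they are

$$0Y,\qquad Y,\qquad YZ,\qquad 01^dZ,\qquad 01^d\,0\,\mathrm{cell}(c_1,y_1)\cdots\mathrm{cell}(c_r,y_r)\,(10)^{2n+1},\qquad 010 .$$

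### A.3 Proof of Lemma 2(a)

Let $S$ be a witness. Every token meets every requirement, so it suffices to exhibit suitable routes for individual tokens.

**Stage 1.** The first three instructions force $S$ to begin with $010$ and leave a token on the 1. This token can stay there during $[z][0]$, move to the following 0 during $[z]$, and stay during $[1]$. The check $\langle01^dzY\rangle$ then forces the prefix $0YzY$.

Given this prefix, there is a second route. It goes to the end of the first $Y$ during $[z]$, crosses $z$ to the start of the second $Y$ during $[0]$, moves to the 0 of that $Y$ during $[z]$, and stays during $[1]$. The same check now forces the prefix $0YzYzY$.

The first route ends the check on the second $z$. During the last $[0]$ it can move to the start of the third $Y$.

**Stage 2.** From there a token can move to the 0 of that $Y$ during $[z]$, stay during $[1]$, and move to the next letter during $[z]$. It crosses $1^d$ during $\tau(1^d)$. The check then forces the continuation $Zz01^dI$.

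Given this continuation, a second route goes to the last 0 of that $Z$ during $[z]$, crosses $z$ to the next 0 during $[1]$, and moves to the next letter during $[z]$. It too crosses $1^d$, and it forces a second continuation $Zz01^dI$. Hence $S$ begins with $HI$. The first route ends in region 4, on the 0 that precedes $Q_1$.

**The passes.** We claim that pass $i$ starts with a token in region 4 at or before the 0 that precedes $Q_i$. This is true for $i=1$. Such a token can move to that 0 during $[z]$, stay during $[1]$, and move to the start of $Q_i$ during $[z]$. The rest of the pass takes it through $L_i\,\mathrm{cell}(c,\gamma)\,1$. It ends on a 0 of $Q_i$, which proves the claim for $i+1$.

In every pass, that token has another route during $[z][1][z]$. It can go to the last 0 of region 4, cross $z$ to the first 0 of region 5, and continue to any position of region 5.

Suppose now that $S$ begins with

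$$H\,0\,\mathrm{cell}(c_1,y_1)\cdots\mathrm{cell}(c_j,y_j)\,1$$

for an initial part of a run, where $j\ge n$. We have shown this for $j=n$. Put $\alpha=y_{j-n+1}$ and $\beta=y_j$, and suppose that $F(\alpha,\beta)$ is not empty. Let $c=1$ if this list has two entries and the next letter of $S$ is 1. Otherwise let $c=0$. Consider the pass $i$ of the rule $(\alpha,\beta,c,\gamma)$.

In this pass a token reaches the start of the code word of $y_{j-n+1}$. Exactly $2n-3$ factors of the form $1^a0^b$, with $a,b\ge1$, lie between this code word and that of $y_j$. So $\tau(L_i)$ can take the token to the last 1 of the displayed prefix. The token passes $\langle1\rangle$, and it survives $D_i$ by the choice of $c$. The final check forces $S$ to have the displayed prefix for $j+1$, with $c_{j+1}=c$ and $y_{j+1}=\gamma$.

Since $S$ is finite, this process reaches an empty list. At that point $S$ begins with $w(\rho)$ for a halting run $\rho$. □

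### A.4 Proof of Lemma 2(b)

Let $S=w(\rho)t$. We now have to follow all tokens. They will never go beyond region 6, and they will be in that region only under $[z]$, $[0]$ or $\langle1\rangle$, apart from entering it under $[1]$. The ending $z010z$ therefore supplies the later occurrence required by each instruction $[a]$.

We use one observation about regions 3–6, all of which end with 0. Within such a region, $\tau(1)$ removes a token on 0. It replaces a token on 1 by tokens just after each 1 from there to the end of the streak. The same holds for $\tau(0)$ with the letters exchanged, provided that the token is not in the last streak of its region. As long as this proviso holds, $\tau(a_1\cdots a_h)$ meets all its requirements and takes a token at $i$ to exactly those $j$ for which

$$s_i\cdots s_{j-1}\in a_1^+\cdots a_h^+ . \tag{2}$$

**Stage 1.** After the first three instructions, the only token is at the start of the first $Y$. The next four instructions leave tokens, in turn, on:

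1. all of the first $Y$;
2. its 1's, the first $z$, and the first letter of the second $Y$;
3. all of the first two copies of $Y$;
4. the 0's of these two copies.

Both tokens pass the check. They arrive at the second $z$ and at the first letter of $Z$ in region 3, which is 0. After $[0]$ the tokens are on the second $z$ and the first letter of region 3.

**Stage 2.** After $[z][1][z]$ the tokens cover region 3 from its second letter on, and all of region 4. Each of these regions contains $1^d$ exactly once. By (2), $\tau(1^d)$ leaves exactly two tokens, at the starts of the two copies of $Z$. Both pass the check, and they arrive just after $I$ in regions 4 and 5.

**The passes.** We maintain the invariant that all tokens lie in region 5, or in region 4 after its prefix $01^dI$. After $[z][1][z]$ they lie in these places or in region 6.

Each of regions 4–6 consists of a 0 followed by maximal factors $1^a0^b$, which we call *blocks*. The blocks with $b\ge2$ are exactly the code words.

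The word $L_i$ begins with $11$. Hence only tokens that start in a block with $a\ge2$ survive the first two letters. Region 6 has no such block. In regions 4 and 5, each such block is followed by at least $2n+1$ further blocks, whereas $L_i$ has only $2n-1$ blocks. So the proviso holds throughout $\tau(L_i)$.

A block with at least as many 1's and at least as many 0's as a code word must equal that code word. By (2), every token that survives $\tau(L_i)$ therefore stands just after a block $\mathrm{code}(\beta)$, with a block $\mathrm{code}(\alpha)$ exactly $2n-2$ blocks earlier. We claim that the text at such a token begins with

$$\mathrm{cell}(c',\gamma')\,1,\qquad\text{where }\gamma'\text{ is entry }c'\text{ of }F(\alpha,\beta).$$

- In region 5 the two code words belong to $y_{j-n+1}$ and $y_j$ for some $j$. Since $F(\alpha,\beta)$ is not empty, $j<r$. The claim holds because $\rho$ is a run.
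- In region 4 both code words lie in $Q_1\cdots Q_k$. Within one $Q_h$, the code words are at block distances $2n-2$, $2$ and $2n$. Code words in different $Q_h$ are at distance at least $2n+2$. As $n\ge3$, our two code words are the ends of some $L_h$, and the claim holds by the definition of $Q_h$.

The token therefore passes $\langle1\rangle$. If $F(\alpha,\beta)$ has one entry, then $c'=c=0$. If it has two entries, then $D_i$ removes the token when $c'\ne c$. In the remaining cases the token is left on the isolated 0 of the cell, and $\gamma'=\gamma$. It passes the final check and stays in its region. This preserves the invariant.

**End.** Regions 4 and 5 end with 0, so $[0]$ leaves tokens only on 1's. The final requirement is met. □

### A.5 The Theorems

**Proof of Theorem 1:** Take a machine that accepts a PSPACE-complete language; one exists by padding. By Lemmas 1 and 2, an input is accepted exactly when the corresponding pattern has a witness.

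For membership, guess a witness from right to left, storing only the state defined in the proof of Theorem 4. This uses nondeterministic space $O(m)$, so POSSIBILITY is in PSPACE by Savitch's theorem. □

The other two proofs use the following consequence of Lemma 2. Suppose that there is exactly one halting run $\rho$, and let $S=w(\rho)t$ have length $N$. By (b), $\mathsf A[P]\ge1$. By (a), $P$ holds at any given position of a random string with probability at most $\sigma^{-|w(\rho)|}$. Therefore

$$\mathrm{IM}(P)\ge\sigma^{N-4n-6}/N . \tag{3}$$

**Proof of Theorem 3:** Take a deterministic machine that counts down from a number given in binary and then accepts. On input $2^b-1$ it has exactly one accepting computation, and we get $n=b+O(1)$ and $N\ge2^b-1$. The pattern has length $O(n)=O(\log N)$, and (3) gives $\mathrm{IM}(P)\ge\sigma^N/N^{O(1)}$. □

**Proof of Theorem 2:** We reduce from SAT. Take a machine whose input is a formula $\varphi$ and a binary number $R$, and which chooses between two branches.

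- On the first branch it guesses an assignment and accepts in polynomial time if the assignment satisfies $\varphi$. Otherwise it runs forever.
- On the second branch it counts down from $R$ deterministically and accepts.

Let $\varphi$ have size $b$, and put $R=b^C$ for a constant $C$ chosen below. For large $b$ we have $n\le2b$. Let $\rho$ be the run of the second branch, and output $P$ and $S=w(\rho)t$. This takes polynomial time, and $b^C\le N\le b^{O(1)}$. By Lemma 2(b), $P$ occurs in $S$.

If $\varphi$ is unsatisfiable, then $\rho$ is the only halting run, and (3) applies.

If $\varphi$ is satisfiable, the first branch gives a witness of length at most $b^a$ for large $b$, where $a\ge1$ is a constant independent of $C$. Choose an integer $C\ge(a+1)/\varepsilon$. Then this witness is shorter than $N$, so $\mathsf E[P]\ge\sigma^{-b^a}$ and $\mathrm{IM}(P)\le N\sigma^{b^a}$.

Finally, $N^\varepsilon\ge b^{a+1}$. For large $b$ this exceeds the length of $P$, and it exceeds both $b^a+\log_\sigma N$ and $4n+6+\log_\sigma N$. Hence $\mathrm{IM}(P)\le\sigma^{N^\varepsilon}$ when $\varphi$ is satisfiable, and $\mathrm{IM}(P)\ge\sigma^{N-N^\varepsilon}$ when it is not. □
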